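\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}{Definition}[section]
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\RMSE}{RMSE}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Matched Value Expansion for Minimax-Optimal\\ Value Estimation without Distribution Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based value expansion refines a critic by rolling out a learned model for $H$ steps. Its error bound depends on two quantities that training does not control: the multi-step error of the model and the error of the critic on imagined states. We introduce \emph{matched value expansion}, which periodically moves a batch of imagined states onto real states by a minimum-cost assignment. Its guarantee needs only the one-step model error $\eps$ and the critic error $\delta$, both measured on real data. For Lipschitz rewards and values, a $\Lambda$-Lipschitz model with $\gamma\Lambda>1$, and covering buffers of $n$ unlabeled states in dimension $d\ge5$, its root-mean-squared error is at most of order
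\[
\eps+\eps^{\alpha}n^{-(1-\alpha)/d}+\gamma^H(\delta+n^{-1/d}),\qquad \alpha=\log(1/\gamma)/\log\Lambda .
\]
We prove that this is the minimax rate. Ordinary value expansion cannot do better than $\eps^\alpha$ at any horizon.
\end{abstract}

\section{Introduction}

A model-free critic summarizes the distant future, but it is expensive to make accurate. A learned dynamics model predicts the near future well, but its errors compound. Model-based value expansion (MVE), due to Feinberg et al.~\cite{mve}, uses the model for $H$ steps and the critic afterwards. Their main theorem bounds the error of this estimate by the $H$-step error of the model and the error of the critic on the states that the model imagines. Both are hard to control for the same reason: \emph{the model and the critic are fitted on real states, yet a rollout evaluates them on imagined ones.}

Later analyses work from one-step error by assuming that the dynamics expand distances by less than $1/\gamma$ \cite{asadi,timor}, or that the value function \emph{of the model} is Lipschitz \cite{xiao,dann}. For an expanding model these assumptions fail, or their constants grow exponentially in $H$. We show that this reflects a real obstruction for MVE, and that unlabeled real states remove it.

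Our estimator rolls out a batch of states and, every $k$ steps, replaces the batch by nearby states from a buffer. No buffer entry may be used twice in one replacement. This constraint stops the batch from concentrating on the few states where the model or the critic is wrong. Our contributions are:
\begin{itemize}
\item An error bound for value expansion in which every error is measured on real data. With $k=1$ it needs only one-step model error, and no continuity of the dynamics, model, reward or critic (Sec.~\ref{sec:error}).
\item The minimax rate as a joint function of model error, critic error, horizon and buffer size, attained by our estimator (Sec.~\ref{sec:perf}).
\item A rule that selects the imagination depth without knowing the accuracy or smoothness of the model (Secs.~\ref{sec:impl} and~\ref{sec:auto}).
\end{itemize}

\section{Background}

We keep the deterministic setting of \cite{mve}. The state space is a Borel set $\mcS\subset\R^d$ of diameter at most $D$, and $\gamma\in(0,1)$. A policy $\pi$ is fixed and dropped from the notation. Thus $f,\hat f:\mcS\to\mcS$ are the true and learned closed-loop dynamics, $r$ is the known bounded reward, $V=\sum_{t\ge0}\gamma^t r\circ f^t$ is the value function, and $\hat V$ is a critic. All maps are Borel, and $\hat f,\hat V$ are fixed.

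We write $f\mu$ for a pushforward, $\norm{\cdot}_\mu$ for the $L^2(\mu)$ norm, and $\norm{\cdot}_2$ for the $L^2$ norm of a random variable. Let $\MSE_\nu(U)=\norm{U-V}_\nu^2$ and $\RMSE=\sqrt{\MSE}$. If $U$ is random, the MSE also averages over its randomness.

\subsection{Model-Based Value Expansion (MVE)}

The MVE estimate is $\hat V_H=\sum_{t<H}\gamma^t r\circ\hat f^t+\gamma^H\hat V\circ\hat f^H$. Suppose that $r$ and $V$ are $L_r$- and $L_V$-Lipschitz, and that $\norm{\hat f^t-f^t}_\nu\le\eps_H$ for all $t\le H$. In root-mean-square form, the main theorem of \cite{mve} is
\begin{equation}\label{eq:old}
\RMSE_\nu(\hat V_H)\le\Big(L_r\sum_{l=1}^{H-1}\gamma^l+\gamma^HL_V\Big)\eps_H+\gamma^H\RMSE_{\hat f^H\nu}(\hat V),
\end{equation}
which follows from Minkowski's inequality.\footnote{The squared form printed in \cite{mve}, $c_1^2\eps_H^2+(1+c_2\eps_H)\gamma^{2H}\MSE_{\hat f^H\nu}(\hat V)$, understates the cross term. In the example that follows, $H=1$ and $\hat V=V+\sqrt\eps$ give an MSE of $\gamma^2(\eps+2\eps^{3/2}+\eps^2)$, which exceeds that form for small $\eps$. We therefore compare against \eqref{eq:old}.} The gap between $\hat f^H\nu$ and the critic's training distribution is the \emph{distribution mismatch} identified there.

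The gap persists even when $\nu$ is a fixed point of the true dynamics. Let $\mcS=[0,1]$, let $\nu$ be the point mass at $0$, and take $f\equiv0$, $\hat f\equiv\eps$ and $r(s)=V(s)=s$. The critic $\hat V(s)=s+\mathbf 1\{s\ne0\}$ is exact on $\nu$, but $\RMSE_\nu(\hat V_H)\ge\gamma^H$ for every $\eps\in(0,1]$.

\subsection{Buffers and Transport Distance}\label{sec:buffers}

Let $\mu_0=\nu,\mu_1,\dots,\mu_H$ be distributions of real states. For each $t$ we hold a buffer $X^t$ of $n$ i.i.d.\ states from $\mu_t$, with no actions or successors attached. The buffer $X^0$ is independent of $(X^1,\dots,X^H)$, and the latter may depend on one another in any way. The query state $s\sim\nu$ is independent of all buffers. We assume the usual concentrability condition \cite{munos}: for a known $C\ge1$,
\begin{equation}\label{eq:cover}
f^l\mu_t\le C\mu_{t+l}\qquad\text{whenever }t+l\le H.
\end{equation}
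This concerns only the true dynamics. Two cases are of particular interest.
\begin{itemize}
\item \emph{Replay.} Every $\mu_t$ equals a possibly off-policy distribution $\nu$. One sample of $2n$ states is split into $X^0$ and $X^1=\dots=X^H$. Here $C=1$ is the fixed-point case $f\nu=\nu$ proposed in \cite{mve}.
\item \emph{Snapshots.} $\mu_t=f^t\nu$. Then \eqref{eq:cover} holds with $C=1$ for every $\nu$.
\end{itemize}

Maps act on tuples entrywise. For an $N$-tuple $x$, let $\norm{x}_N^2=\frac1N\sum_i|x_i|^2$. Let $W$ be the 2-Wasserstein distance, with a tuple standing for its empirical measure. For two $N$-tuples, $W(x,y)$ is the minimum of $\norm{x-y'}_N$ over reorderings $y'$ of $y$. We use the following case of \cite[Theorem~1]{fg}.

\begin{thm}[\textbf{Fournier and Guillin}]\label{thm:fg}
For each $d\ge5$ there is $a_d\ge1$ such that, if $G$ consists of $N$ i.i.d.\ draws from a distribution $\mu$ on the unit ball of $\R^d$, then $\norm{W(G,\mu)}_2\le a_dN^{-1/d}$.
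\end{thm}

\section{Matched Value Expansion}

Fix an imagination depth $k\in\{1,\dots,H\}$. Put $m=\lceil H/k\rceil$, $t_j=\min(jk,H)$ and $k_j=t_j-t_{j-1}$. Let $\kappa=1$ if $C=1$, and $\kappa=2C$ otherwise. The batch size is $N=\lceil n/\kappa\rceil$.

\begin{dfn}[\textbf{Matched Value Expansion}]\label{def:main}
Given a query $s$, draw $I$ uniformly from $\{1,\dots,N\}$. Let $Z^0$ be the first $N$ entries of $X^0$, with the $I$-th replaced by $s$. Choose $N$-tuples $Z^1,\dots,Z^m$, where $Z^j$ consists of entries of $X^{t_j}$ with distinct indices, to minimize
\begin{equation}\label{eq:cost}
\sum_{j=1}^m\gamma^{t_j}\norm{\hat f^{k_j}(Z^{j-1})-Z^j}_N^2 .
\end{equation}
Break ties by a fixed measurable rule that does not use $I$. With $z_j=Z^j_I$, the estimate is
\[
\tilde V_{H,k}(s)=\sum_{j=1}^m\sum_{l=0}^{k_j-1}\gamma^{t_{j-1}+l}\,r\big(\hat f^l(z_{j-1})\big)+\gamma^H\hat V(z_m).
\]
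\end{dfn}

\subsection{Value Estimation Error}\label{sec:error}

Let $\Gamma=\sum_{j=1}^m\gamma^{t_j}$ and $\Gamma'=\sum_{j=1}^m\gamma^{t_{j-1}}$. We measure the resolution of the buffers by
\[
\omega=\max_{t\le H}\norm{W(G_t,f^t\nu)}_2+De^{-n/(16C)}\mathbf 1\{C>1\},
\]
where $G_t$ consists of $N$ i.i.d.\ draws from $f^t\nu$.

\begin{thm}[\textbf{Matched Value Expansion Error}]\label{thm:main}
Assume \eqref{eq:cover}. Let $e_1\le\dots\le e_k$ satisfy $\norm{\hat f^l-f^l}_{\mu_{t_{j-1}}}\le e_l$ for $1\le j\le m$ and $1\le l\le k_j$. Let $U$ be any $L_V$-Lipschitz function, and put $\zeta=\max_{1\le j\le m}\norm{V-U}_{\mu_{t_j}}$. If $k>1$, let $r$ be $L_r$-Lipschitz. Then
\[
\RMSE_\nu(\tilde V_{H,k})\le\sqrt\kappa\,\Big[\gamma^H\RMSE_{\mu_H}(\hat V)+\Gamma'L_r\sum_{l=1}^{k-1}\gamma^le_l+2\Gamma\big(L_Ve_k+\sqrt C\,\zeta\big)\Big]+2\Gamma L_V\omega .
\]
\end{thm}

\textit{Proof}. Given in Appendix~\ref{app:main}.

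With snapshots, $k=H$ and $U=V$, the hypotheses on the model, reward and value are those of \cite{mve}. The conclusion is \eqref{eq:old} with the imagined distribution $\hat f^H\nu$ replaced by the real one $f^H\nu$, at an additional cost of $\gamma^HL_V(\eps_H+2\omega)$.

With $k=1$ the multi-step hypothesis disappears as well. In the fixed-point case, with $\eps=\norm{\hat f-f}_\nu$, we obtain
\begin{equation}\label{eq:fixed}
\RMSE_\nu(\tilde V_{H,1})\le\gamma^H\RMSE_\nu(\hat V)+(1-\gamma^H)\,\frac{2\gamma}{1-\gamma}\big(L_V(\eps+\omega)+\zeta\big).
\end{equation}
The same $\nu$ appears on both sides, and $\eps^2$ is the one-step loss on which models are trained. Expansion therefore improves the critic at \emph{every} horizon once $\frac{2\gamma}{1-\gamma}(L_V(\eps+\omega)+\zeta)<\RMSE_\nu(\hat V)$. The corresponding conclusion in \cite{mve} has to assume that the critic is no worse on imagined states than on real ones.

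The theorem also covers discontinuous value functions, such as those caused by contacts. Lipschitz functions are dense in $L^2(\nu)$, and $\omega\to0$ as $n\to\infty$. So for every fixed system, the last term of \eqref{eq:fixed}, optimized over $U$, vanishes as $\eps\to0$ and $n\to\infty$.

\subsection{Implementation}\label{sec:impl}

Minimizing \eqref{eq:cost} means finding $N$ vertex-disjoint paths of least total cost in a layered graph with $O(mn^2)$ edges. This is a minimum-cost flow problem and takes polynomial time. When $C=1$ it splits into $m$ assignment problems. A minibatch of $N$ independent queries can serve as $Z^0$, so that one computation yields $N$ targets.

When $C=1$, the data can also decide when to match. Given a threshold $\tau$, define $\tilde V_H^\tau(s)$ as follows.

\medskip\noindent\textbf{Algorithm 1} (match when the batch has drifted).
\begin{enumerate}
\item Form $Z^0$ and $I$ as in Definition~\ref{def:main}, with $N=n$.
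\item For $t=1,\dots,H$, set $Y^t=\hat f(Z^{t-1})$. If $t=H$ or $W(Y^t,X^t)>\tau$, let $Z^t$ be the reordering of $X^t$ closest to $Y^t$, with ties broken as before. Otherwise let $Z^t=Y^t$.
\item Return $\sum_{t<H}\gamma^tr(Z^t_I)+\gamma^H\hat V(Z^H_I)$.
\end{enumerate}

\section{Results}

Our evaluation is theoretical and addresses three questions.
\begin{itemize}
\item Can any estimator make better use of a model, a critic and real states?
\item Is a change to MVE necessary?
\item Can the imagination depth be chosen automatically?
\end{itemize}

Fix $d\ge5$, $C\ge1$ and $\Lambda>1/\gamma$, and write
\[
\alpha=\frac{\log(1/\gamma)}{\log\Lambda}\in(0,1),\qquad w=n^{-1/d}.
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d,\gamma,\Lambda,C$.

Let $\mcS$ be the closed unit ball. An instance consists of $f,\hat f,r,\hat V$ and a joint law of the buffers as in Sec.~\ref{sec:buffers}. The class $\mathcal P$ contains the instances in which \eqref{eq:cover} holds, $r$ and $V$ are 1-Lipschitz, $\hat f$ is $\Lambda$-Lipschitz, and
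\[
\max_{t<H}\norm{\hat f-f}_{\mu_t}\le\eps,\qquad\norm{\hat V-V}_{\mu_H}\le\delta .
\]
An estimator is any measurable, possibly randomized, function of the buffers and the query. It may depend on $r,\hat f,\hat V$ and on the parameters of the class.

\subsection{Performance}\label{sec:perf}

\begin{thm}[\textbf{Minimax Value Expansion Error}]\label{thm:minimax}
For all $n,H\ge1$, $\eps\in(0,1]$ and $\delta\in[0,1]$,
\begin{equation}\label{eq:rate}
\inf_{\tilde V}\ \sup_{\mathcal P}\ \RMSE_\nu(\tilde V)\ \asymp\ \eps+\eps^\alpha w^{1-\alpha}+\gamma^H(\delta+w).
\end{equation}
The upper bound is attained by $\tilde V_{H,k}$ with $k=\min(k_0,H)$, where $k_0$ is the least positive integer with $\eps\Lambda^{k_0}\ge w$. The lower bound holds even if $f$ is also required to be $\Lambda$-Lipschitz.
\end{thm}

\textit{Proof}. Given in Appendix~\ref{app:minimax}.

The choice of $k$ says to trust the model until its accumulated error reaches the resolution of the buffer.

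An estimator that ignores the buffers is subject to the lower bound with $n=1$. So MVE at any horizon, and any mixture of horizons computed from $r,\hat f,\hat V$, has worst-case error $\gtrsim\eps^\alpha$. Matching reduces this term by the factor $n^{-(1-\alpha)/d}$, until it becomes linear in $\eps$.

The lower bound survives two natural changes to the data.

\begin{prop}\label{prop:extra}
Let $\eps\le w$.
\begin{enumerate}
\item[(a)] The lower bound in \eqref{eq:rate} also holds for estimators that observe $n$ complete real trajectories of length $H$ started from $\nu$.
\item[(b)] Suppose $C>1$ and $\delta\ge\eps^\alpha w^{1-\alpha}$. Over the replay instances in $\mathcal P$, every estimator has worst-case error $\gtrsim\eps^\alpha w^{1-\alpha}/\sqrt{1+\log(w/\eps)}$.
\end{enumerate}
\end{prop}

\textit{Proof}. Given in Appendix~\ref{app:minimax}.

For example, take $\Lambda=\gamma^{-2}$, $\eps=w^2$ and $H$ large. The model alone gives worst-case error at least of order $\eps^{1/2}=w$. So do $n$ complete trajectories alone, by part (a) applied with $\eps=w$. The model together with unlabeled states gives $w^{3/2}$.

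\subsection{Automatic Selection of the Depth}\label{sec:auto}

Feinberg et al.\ leave automatic selection of the imagination depth to future work. For $C=1$, Algorithm~1 attains the optimal rate up to an exponentially small term, without knowing $\eps$, $\delta$ or $\Lambda$.

\begin{thm}[\textbf{Adaptive Value Expansion Error}]\label{thm:adapt}
Let $C=1$ and $\tau=8a_dw$. For every instance in $\mathcal P$,
\[
\RMSE_\nu(\tilde V^\tau_H)\lesssim\eps+\eps^\alpha w^{1-\alpha}+\gamma^H(\delta+w)+\exp\big(-n^{1-4/d}/2\big).
\]
\end{thm}

\textit{Proof}. Given in Appendix~\ref{app:adapt}.

\section{Related Work}

The relevant literature falls into three groups: (1) bounds for uncorrected rollouts, (2) corrections that use real transitions, and (3) corrections that use a state distribution. We know of no earlier upper or lower bound of the form \eqref{eq:rate}.

(1) Asadi et al.~\cite{asadi} bound value error linearly in a uniform one-step error when the discount times the Lipschitz constant of the dynamics is below one. Timor et al.~\cite{timor} use a condition of the same kind. Our estimate \eqref{eq:compound} is the standard recursion behind these results. The closest refinement of the MVE theorem is that of Xiao et al.~\cite{xiao}. It uses one-step errors along real trajectories, multiplied by the Lipschitz constant of the model's own expanded values. That constant can be of order $(\gamma\Lambda)^H$, and it can be infinite for a discontinuous critic. The Wasserstein guarantee of Dann et al.~\cite{dann} likewise assumes Lipschitz model values. Total-variation bounds \cite{janner} are uninformative here, since any inexact deterministic prediction has distance one from the truth.

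Buckman et al.~\cite{steve} and Xiao et al.\ weight horizons by estimated reliability, but leave the rollout itself unchanged. Zheng et al.~\cite{zheng} limit the effect of model error by fitting values in a prescribed Lipschitz class, and pay a regression error at each iteration. Our estimator fits no function and does not need to know $L_V$. Our error decompositions are variants of the telescoping identity in \cite{luo}.

(2) Fonteneau et al.~\cite{fonteneau} evaluate a policy by stitching together nearby observed transitions, each used at most once. This is the closest precedent for our no-reuse constraint. Gottesman et al.~\cite{gottesman} switch between such stitching and a learned model. Both require observed successors, and both bounds compound with the Lipschitz constant of the true dynamics. Van der Laan and Kallus~\cite{vdl} address distribution mismatch in fitted evaluation by reweighting real transitions with an occupancy ratio.

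(3) Projecting a map onto the measure-preserving maps by optimal transport is Brenier's polar factorization \cite{brenier}, and approximating measure-preserving maps by permutations goes back to Lax \cite{lax}. In the fixed-point case, our matching step is an empirical version of that projection. Learned emulators have been trained \cite{jiang,schiff} or calibrated \cite{hou} to preserve an invariant measure, with long-run statistics rather than values as the goal.

Inserting the query into an exchangeable batch is a device from conformal prediction \cite{vovk}. Our lower bound uses Assouad's hypercube method \cite{assouad}. Its mechanism, a small error that carries the state off a thin data support, also drives the imitation learning lower bounds of Simchowitz et al.~\cite{simchowitz}.

\section{Conclusion}

Matching imagined states to real ones gives a value expansion guarantee in terms of errors on real data alone. For expanding models it achieves the minimax rate, which ordinary MVE does not.

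Several limits remain. We treat deterministic dynamics, with a model and critic fitted independently of the buffers. Theorem~\ref{thm:main} holds in every dimension with explicit constants, but Theorem~\ref{thm:minimax} needs $d\ge5$ and does not track the dependence on $\gamma$ or $C$. For a single replay buffer, our bounds on the term $\eps^\alpha w^{1-\alpha}$ differ by the square root of a logarithm when $C>1$, and we give no lower bound when $C=1$. We have not tested the method empirically.

\begin{thebibliography}{99}\small
\bibitem{asadi} K. Asadi, D. Misra, M. Littman. Lipschitz continuity in model-based reinforcement learning. ICML, 2018.
\bibitem{assouad} P. Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris}, 1983.
\bibitem{brenier} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 1991.
\bibitem{steve} J. Buckman, D. Hafner, G. Tucker, E. Brevdo, H. Lee. Sample-efficient reinforcement learning with stochastic ensemble value expansion. NeurIPS, 2018.
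\bibitem{dann} C. Dann, Y. Mansour, M. Mohri. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032.
\bibitem{mve} V. Feinberg, A. Wan, I. Stoica, M. Jordan, J. Gonzalez, S. Levine. Model-based value expansion for efficient model-free reinforcement learning. arXiv:1803.00101.
\bibitem{fonteneau} R. Fonteneau, S. Murphy, L. Wehenkel, D. Ernst. Model-free Monte Carlo-like policy evaluation. AISTATS, 2010.
\bibitem{fg} N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 2015.
\bibitem{gottesman} O. Gottesman, Y. Liu, S. Sussex, E. Brunskill, F. Doshi-Velez. Combining parametric and nonparametric models for off-policy evaluation. ICML, 2019.
\bibitem{hou} Z. Hou et al. Calibrating geophysical predictions under constrained probabilistic distributions. arXiv:2512.03081.
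\bibitem{janner} M. Janner, J. Fu, M. Zhang, S. Levine. When to trust your model: Model-based policy optimization. NeurIPS, 2019.
\bibitem{jiang} R. Jiang, P. Lu, E. Orlova, R. Willett. Training neural operators to preserve invariant measures of chaotic attractors. arXiv:2306.01187.
\bibitem{lax} P. Lax. Approximation of measure preserving transformations. \emph{Comm. Pure Appl. Math.}, 1971.
\bibitem{luo} Y. Luo, H. Xu, Y. Li, Y. Tian, T. Darrell, T. Ma. Algorithmic framework for model-based deep reinforcement learning with theoretical guarantees. ICLR, 2019.
\bibitem{munos} R. Munos, C. Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{JMLR}, 2008.
\bibitem{schiff} Y. Schiff et al. DySLIM: Dynamics stable learning by invariant measure for chaotic systems. arXiv:2402.04467.
\bibitem{simchowitz} M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.
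\bibitem{timor} N. Timor, R. Shwartz-Ziv, M. Goldblum, Y. LeCun, D. Harel. On training in imagination. arXiv:2605.06732.
\bibitem{vdl} L. van der Laan, N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
\bibitem{vovk} V. Vovk, A. Gammerman, G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{xiao} C. Xiao, Y. Wu, C. Ma, D. Schuurmans, M. M\"uller. Learning to combat compounding-error in model-based reinforcement learning. arXiv:1912.11206.
\bibitem{zheng} R. Zheng, X. Wang, H. Xu, F. Huang. Is model ensemble necessary? Model-based RL via a single model with Lipschitz regularized value function. ICLR, 2023.
\end{thebibliography}

\appendix

\section{Matched Value Expansion Error Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the law of the matched states.} Given any value of $I$, the tuple $Z^0$ is an i.i.d.\ sample from $\nu$, independent of $(X^1,\dots,X^H)$. So $I$ is independent of $(Z^0,X^1,\dots,X^H)$, and hence of $(Z^0,\dots,Z^m)$. For $j\ge1$ and $g\ge0$, distinctness of the indices gives
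\[
\E g(z_j)=\frac1N\E\sum_{i=1}^Ng(Z_i^j)\le\frac1N\E\sum_{i=1}^ng(X_i^{t_j})\le\kappa\int g\,d\mu_{t_j}.
\]
Also $z_0=s\sim\mu_0$. Together with \eqref{eq:cover}, this yields
\begin{equation}\label{eq:law}
\mathrm{law}(z_j)\le\kappa\mu_{t_j}\quad(j\ge0),\qquad\mathrm{law}\big(f^{k_j}(z_{j-1})\big)\le\kappa C\mu_{t_j}\quad(j\ge1).
\end{equation}

\emph{Step 2: the cost of matching.} We construct a feasible point of \eqref{eq:cost}, used only in the analysis. Let $\nu_j=f^{t_j}\nu$, so that $\nu_j\le C\mu_{t_j}$. For $j\ge1$, extend $X^{t_j}$ to an infinite i.i.d.\ sequence. Accept each entry $x$ independently with probability $C^{-1}(d\nu_j/d\mu_{t_j})(x)$. The first $N$ accepted entries form an i.i.d.\ sample $G^j$ from $\nu_j$.

Let $\Omega_j$ be the event that fewer than $N$ of the first $n$ entries are accepted. If $C=1$, it has probability zero. If $C>1$, then $N-1<n/(2C)$, and the Chernoff bound gives $\Pr(\Omega_j)\le e^{-n/(8C)}$. Let $B^j=G^j$ outside $\Omega_j$, and let $B^j$ be the first $N$ entries of $X^{t_j}$ on $\Omega_j$. Put $B^0=G^0=Z^0$ and $\Omega_0=\emptyset$.

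Reorder $B^1,\dots,B^m$ in turn, each optimally against the prediction from its predecessor. This is a feasible point with cost $\sum_j\gamma^{t_j}W(\hat f^{k_j}(B^{j-1}),B^j)^2$. By the triangle inequality,
\begin{align*}
W(\hat f^{k_j}(B^{j-1}),B^j)\le{}&\norm{\hat f^{k_j}(G^{j-1})-f^{k_j}(G^{j-1})}_N\\
&+W(f^{k_j}(G^{j-1}),\nu_j)+W(\nu_j,G^j)+D\,\mathbf 1_{\Omega_{j-1}\cup\Omega_j}.
\end{align*}
The first term has $L^2$ norm at most $\sqrt Ce_k\le\sqrt\kappa e_k$. Since $f^{k_j}(G^{j-1})$ is i.i.d.\ from $\nu_j$, the $L^2$ norms of the other three sum to at most $2\omega$. No independence between different $j$ is needed.

Put $c_j=\norm{\hat f^{k_j}(z_{j-1})-z_j}_2$. By the independence of $I$, the sum $\sum_j\gamma^{t_j}c_j^2$ equals the expected minimum of \eqref{eq:cost}. It is therefore at most $\Gamma(\sqrt\kappa e_k+2\omega)^2$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:jump}
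\sum_{j=1}^m\gamma^{t_j}c_j\le\Gamma(\sqrt\kappa e_k+2\omega).
\end{equation}

\emph{Step 3: telescoping.} The Bellman equation gives
\[
V(z_{j-1})=\sum_{l<k_j}\gamma^lr(f^l(z_{j-1}))+\gamma^{k_j}V(f^{k_j}(z_{j-1})).
\]
Multiply by $\gamma^{t_{j-1}}$, sum over $j$, and compare with the definition of the estimate:
\begin{align*}
\tilde V_{H,k}(s)-V(s)={}&\gamma^H(\hat V-V)(z_m)+\sum_{j=1}^m\sum_{l=1}^{k_j-1}\gamma^{t_{j-1}+l}\big[r(\hat f^l(z_{j-1}))-r(f^l(z_{j-1}))\big]\\
&+\sum_{j=1}^m\gamma^{t_j}\big[V(z_j)-V(f^{k_j}(z_{j-1}))\big].
\end{align*}
By \eqref{eq:law}, the first term has $L^2$ norm at most $\sqrt\kappa\gamma^H\RMSE_{\mu_H}(\hat V)$, and the second at most $\sqrt\kappa\,\Gamma'L_r\sum_{l=1}^{k-1}\gamma^le_l$. In the third, replace $V$ by $U$ at both arguments and use \eqref{eq:law} again:
\[
\norm{V(z_j)-V(f^{k_j}(z_{j-1}))}_2\le L_V(c_j+\sqrt\kappa e_k)+2\sqrt{\kappa C}\,\zeta .
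\]
Summing with weights $\gamma^{t_j}$ and applying \eqref{eq:jump} completes the proof.
\end{proof}

\section{Minimax Value Expansion Error Theorem}\label{app:minimax}

We prove Theorem~\ref{thm:minimax} and Proposition~\ref{prop:extra}.

\subsection{Upper Bound}

For $t+l<H$, the Lipschitz property of $\hat f$ and \eqref{eq:cover} give
\[
\norm{\hat f^{l+1}-f^{l+1}}_{\mu_t}\le\Lambda\norm{\hat f^l-f^l}_{\mu_t}+\norm{\hat f-f}_{f^l\mu_t}\le\Lambda\norm{\hat f^l-f^l}_{\mu_t}+\sqrt C\eps .
\]
Hence
\begin{equation}\label{eq:compound}
\norm{\hat f^l-f^l}_{\mu_t}\le e_l:=\sqrt C\,\eps\Lambda^l/(\Lambda-1)\qquad(t+l\le H).
\end{equation}
Since $\gamma=\Lambda^{-\alpha}$ and $w/\eps\le\Lambda^{k_0}\le\Lambda\max(1,w/\eps)$,
\begin{equation}\label{eq:balance}
\eps(\gamma\Lambda)^{k_0}+\gamma^{k_0}w\lesssim\eps+\eps^\alpha w^{1-\alpha}.
\end{equation}
Apply Theorem~\ref{thm:main} with $U=V$ and $k=\min(k_0,H)$. We have $\Gamma'\lesssim1$ and $\Gamma\lesssim\gamma^k$. Theorem~\ref{thm:fg} gives $\omega\lesssim w$. Because $\gamma\Lambda>1$, we have $\sum_{l\le k}\gamma^le_l\lesssim\eps(\gamma\Lambda)^{k_0}$. The error is thus $\lesssim\gamma^H\delta+\eps(\gamma\Lambda)^{k_0}+(\gamma^{k_0}+\gamma^H)w$, and \eqref{eq:balance} gives the claim. \qed

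\subsection{A Family of Systems}

The hard systems move outward along $M$ paths. A hidden sign displaces each path slightly and determines its only nonzero reward.

We use the following gluing fact. \emph{A sum of $L$-Lipschitz maps on $\R^d$ that vanish outside pairwise disjoint open sets is $L$-Lipschitz.} Indeed, if $x$ and $y$ lie in two different sets, the segment between them contains a point outside both, where both summands vanish. In all other cases a single summand accounts for the values at $x$ and $y$.

\emph{Geometry.} Let $P$ be the Euclidean projection onto $\mcS$, and let $F(x)=P(x/\gamma)$. The shell $A=\{\gamma<|x|<1\}$ contains an open cube of side $(1-\gamma)/\sqrt d$. It therefore contains $M$ disjoint open balls with centers $g_1,\dots,g_M$ and radius
\[
R=\frac{1-\gamma}{2\sqrt d\,\lceil M^{1/d}\rceil}.
\]
Put $u_i=g_i/|g_i|$, $\theta=\min\{\frac12,\frac{\gamma\Lambda-1}{\gamma\Lambda+1}\}$ and $\rho=\theta R$. Fix a depth $h\ge1$ and displacements
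\begin{equation}\label{eq:eta}
\eta_0=0,\qquad0\le\eta_t\le\gamma^{h-t}\rho\quad(0<t<h),\qquad\eta_h=\rho .
\end{equation}
For $0\le t\le h$, let $B_{i,t}$ be the open ball with center $c_{i,t}=\gamma^{h-t}g_i$ and radius $R_t=\gamma^{h-t}R$. It lies in $\gamma^{h-t}A$, so all these balls are disjoint. Let $y^\pm_{i,t}=c_{i,t}\pm\eta_tu_i$.

Define $\psi_{i,t}(x)=(R_t-|x-c_{i,t}|)_+$. Let $\varphi_{i,t}(x)$ be $\langle x-c_{i,t},u_i\rangle$ clipped to $[-\psi_{i,t}(x),\psi_{i,t}(x)]$. Both functions are 1-Lipschitz and vanish outside $B_{i,t}$. Since $\eta_t\le R_t/2$, we have $\varphi_{i,t}(y_{i,t}^\pm)=\pm\eta_t$.

\emph{Dynamics and reward.} For $\sigma\in\{\pm1\}^M$, set
\[
\Phi_\sigma(x)=x+\sum_{i,t}\sigma_i\frac{\eta_t}{R_t}\psi_{i,t}(x)u_i,\qquad f_\sigma=\Phi_\sigma\circ F\circ\Phi_\sigma^{-1},\qquad r=\frac13\sum_i\varphi_{i,h}.
\]
By gluing, $\Phi_\sigma-\mathrm{id}$ is $\theta$-Lipschitz. So $\Phi_\sigma$ is a $(1+\theta)$-Lipschitz bijection of $\R^d$ with a $(1-\theta)^{-1}$-Lipschitz inverse. It maps each $B_{i,t}$ into itself and fixes all other points, so it maps $\mcS$ onto $\mcS$. Hence $f_\sigma:\mcS\to\mcS$ has Lipschitz constant at most $\frac{1+\theta}{(1-\theta)\gamma}\le\Lambda$.

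\emph{Values.} The reward is $\frac13$-Lipschitz. The function $q=r\circ\Phi_\sigma$ is $\frac12$-Lipschitz and vanishes outside $A$. Since $F^t(x)=P(x/\gamma^t)$ on $\mcS$, the value function satisfies
\[
V_\sigma(\Phi_\sigma(x))=\sum_{t\ge0}\gamma^tq(x/\gamma^t).
\]
The $t$-th summand is $\frac12$-Lipschitz and vanishes outside $\gamma^tA$. By gluing, the sum is $\frac12$-Lipschitz, so $V_\sigma$ is 1-Lipschitz.

\emph{Data.} Let $\nu$ be uniform on the points $c_{i,0}$, and let $\mu_t=f_\sigma^t\nu$, so that \eqref{eq:cover} holds. Since $\Phi_\sigma(c_{i,t})=y_{i,t}^{\sigma_i}$, the trajectory from $c_{i,0}$ visits $y^{\sigma_i}_{i,t}$ at each time $t\le h$ and then stays at $u_i$. Thus
\begin{equation}\label{eq:values}
V_\sigma(y_{i,t}^{\sigma_i})=\sigma_i\gamma^{h-t}\rho/3,\qquad V_\sigma(u_i)=0 .
\end{equation}
The buffers $X^1,\dots,X^H$ are read from $n$ independent trajectories started from $\nu$. The buffer $X^0$ is drawn separately and does not depend on $\sigma$.

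\subsection{Lower Bound}\label{app:lower}

\emph{The terms $\eps^\alpha w^{1-\alpha}$ and $\gamma^Hw$.} Take $M=4n$, so that $\rho\asymp w$ and $\rho\le w$. Let $h_*$ be the least positive integer with $\eps\Lambda^{h_*-1}\ge\rho$. Put $h=\min(h_*,H+1)$ and $\eta_t=\rho\Lambda^{t-h_*}$ for $0<t<h$. This satisfies \eqref{eq:eta}, because $\Lambda^{-1}<\gamma$ and $h\le h_*$. Define
\[
\hat f(x)=P\Big(\frac x\gamma+\Big(\Lambda-\frac1\gamma\Big)\sum_i\sum_{t=1}^{h-1}\varphi_{i,t}(x)u_i\Big),
\]
which is $\Lambda$-Lipschitz by gluing. We check its error along a true trajectory at each time $t<H$.
\begin{itemize}
\item At $t=0$ it predicts $c_{i,1}$, with error $\eta_1=\rho\Lambda^{1-h_*}\le\eps$. This formula also holds when $h=1$, since then $h_*=1$.
\item For $0<t<h$, it maps $y^\pm_{i,t}$ to $P(c_{i,t+1}\pm\Lambda\eta_tu_i)$. This equals $y^\pm_{i,t+1}$ unless $t+1=h<h_*$, and that exception forces $t=H$.
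\item It maps $y^\pm_{i,h}$ and $u_i$ to $u_i$, since these points are positive multiples of $u_i$ of norm greater than $\gamma$. So it is exact for $t\ge h$.
\end{itemize}
Define $\hat V(y_{i,t}^\pm)=\pm\gamma^{h-t}\rho/3$ for $1\le t\le h$, and $\hat V=0$ elsewhere. These points are distinct because $\eta_t>0$. By \eqref{eq:values}, the critic is exact on $\mu_t$ for every $t\ge1$. So every $\sigma$ gives an instance in $\mathcal P$, and $r,\hat f,\hat V$ do not depend on $\sigma$.

Draw $\sigma$ uniformly. Even with $n$ additional trajectories, the data depend on $\sigma$ only through the signs at a set of at most $2n$ indices, drawn independently of $\sigma$. With probability at least $\frac12$, the query is a point $c_{i,0}$ with $i$ outside this set. Given the indices and all observations, its value is then $\pm\gamma^h\rho/3$ with equal probability. Every estimator therefore has $\MSE\ge(\gamma^h\rho)^2/18$ for some $\sigma$.

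If $h_*=1$, then $\gamma^{h_*}\rho=\gamma\rho$. Otherwise $\Lambda^{h_*-2}<\rho/\eps$, so $\gamma^{h_*}\rho\ge\gamma^2\eps^\alpha\rho^{1-\alpha}$. Since $\gamma^h=\max(\gamma^{h_*},\gamma^{H+1})$, the minimax RMSE is
\begin{equation}\label{eq:lb}
\gtrsim\min(w,\eps^\alpha w^{1-\alpha})+\gamma^Hw .
\end{equation}

\emph{The term $\gamma^H\delta$.} Take $M=1$, so that $\rho\asymp1$. Let $h=H+1$ and $\eta_t=0$ for $t\le H$. Multiply the reward by $\delta$, and take $\hat f=F$ and $\hat V=0$. The model is exact at times $t<H$, and the critic error on $\mu_H$ is $\delta\gamma\rho/3\le\delta$. The trajectories of the two systems agree through time $H$, while their initial values are $\pm\delta\gamma^{H+1}\rho/3$. So the minimax RMSE is $\gtrsim\gamma^H\delta$.

When $\eps\le w$, we have $\eps\le\eps^\alpha w^{1-\alpha}\le w$. The two bounds above then give the lower bound in \eqref{eq:rate}. Both allow complete trajectories, which proves Proposition~\ref{prop:extra}(a).

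\emph{The term $\eps$.} When $\eps>w$, we have $\eps^\alpha w^{1-\alpha}\le\eps$, so it remains to prove a bound of order $\eps$. Take orthonormal $u,v$, and let $\nu$ be uniform on $\{\pm u\}$. For $\sigma=\pm1$, set
\[
f_\sigma(x)=\sigma\eps\langle x,u\rangle v,\qquad\hat f\equiv0,\qquad r(x)=\hat V(x)=\tfrac12\langle x,v\rangle .
\]
Then $V_\sigma(x)=\frac12\langle x,v+\gamma\sigma\eps u\rangle$, and both $V_\sigma$ and $f_\sigma$ are 1-Lipschitz. The model error is at most $\eps$ everywhere. The laws $\mu_t=f_\sigma^t\nu$ do not depend on $\sigma$, and the critic is exact on $\mu_H$. With mutually independent buffers, the two instances are indistinguishable. Their values differ by $\gamma\eps$ at each query, so the minimax RMSE is at least $\gamma\eps/2$. This completes the proof of Theorem~\ref{thm:minimax}. \qed

\subsection{A Single Replay Buffer}

For Proposition~\ref{prop:extra}(b), use the first construction of Appendix~\ref{app:lower} with $h=h_*$, whatever the value of $H$. The model then has error at most $\eps$ at every time along the true trajectories. Let $\lambda_t$ be the law at time $t$ of the trajectory from a uniformly chosen $c_{i,0}$, and take as replay distribution
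\[
\nu_\sigma=\frac{1-1/C}{h+1}\sum_{t=0}^h\lambda_t+\frac1C\lambda_{h+1}.
\]
The dynamics send $\lambda_t$ to $\lambda_{t+1}$ and fix $\lambda_{h+1}$. Under $f_\sigma^l$, the weight of each $\lambda_t$ with $t\le h$ does not increase, and that of $\lambda_{h+1}$ stays at most one. Hence $f_\sigma^l\nu_\sigma\le C\nu_\sigma$ for all $l$.

On the support of $\nu_\sigma$, the critic errs only at the points $c_{i,0}$, and there by $\gamma^{h_*}\rho/3\le\eps^\alpha\rho^{1-\alpha}\le\delta$. So these are replay instances in $\mathcal P$. Each of the $2n$ buffer states reveals at most one sign, and the query comes from $\lambda_0$ with probability $(1-1/C)/(h_*+1)$. The argument leading to \eqref{eq:lb} gives an RMSE $\gtrsim\eps^\alpha w^{1-\alpha}/\sqrt{h_*+1}$. Finally, $h_*\le2+\log_\Lambda(w/\eps)$. \qed

\section{Adaptive Value Expansion Error Theorem}\label{app:adapt}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
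Since $C=1$, we have $\mu_t=f^t\nu$. In this proof $X^0$ denotes $Z^0$, which is i.i.d.\ from $\nu$. As in Appendix~\ref{app:main}, $I$ is independent of all the tuples. So the RMSE is the $L^2$ norm of $\norm{\mathcal E}_n$, where $\mathcal E$ lists the errors of the $n$ paths.

Let $b=r+\gamma V\circ\hat f-V=\gamma(V\circ\hat f-V\circ f)$. The first expression shows that $b$ is $K$-Lipschitz with $K=2+\gamma\Lambda$. The second shows that $|b|\le2$, and that $\norm{b}_{\mu_t}\le\eps$ for $t<H$. Substituting $r(Z^t)=b(Z^t)+V(Z^t)-\gamma V(Y^{t+1})$ gives
\begin{equation}\label{eq:tel}
\mathcal E=\sum_{t=0}^{H-1}\gamma^tb(Z^t)+\sum_{t=1}^H\gamma^t\big(V(Z^t)-V(Y^t)\big)+\gamma^H(\hat V-V)(Z^H).
\end{equation}

\emph{Concentration.} Let $G$ be an i.i.d.\ $n$-sample from a law $\mu$ on $\mcS$. Changing one entry changes $W(G,\mu)^2$ by at most $4/n$. By McDiarmid's inequality, $W(G,\mu)^2$ exceeds its mean by $x$ with probability at most $e^{-nx^2/8}$. Taking $x=3a_d^2w^2$ and using Theorem~\ref{thm:fg},
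\[
\Pr\big(W(G,\mu)>\tau/4\big)\le p:=\exp(-n^{1-4/d}).
\]
Put $S^t=f^t(X^0)$. Each of $X^l$, $S^l$ and $f(X^{l-1})$ is i.i.d.\ from $\mu_l$. Let $\mathcal B_t$ be the event that, for some $1\le l\le t$, one of these three is farther than $\tau/4$ from $\mu_l$. Then $\Pr(\mathcal B_t)\le3tp$.

\emph{Pathwise bounds.} The algorithm ensures that $W(Z^t,X^t)\le\tau$ for every $t$. Write $\xi_t=\norm{\hat f(X^{t-1})-f(X^{t-1})}_n$. Outside $\mathcal B_t$,
\begin{equation}\label{eq:step}
\norm{b(Z^t)}_n\le\norm{b(X^t)}_n+K\tau,\qquad\norm{Z^t-Y^t}_n\le W(Y^t,X^t)\le\Lambda\tau+\xi_t+\tau/2 .
\end{equation}
The last inequality passes from $Y^t$ to $X^t$ through $\hat f(X^{t-1})$ and $f(X^{t-1})$.

Let $E_t=\max_{1\le l\le t}\norm{\hat f^l(X^0)-S^l}_n$. We claim that, for $1\le t<H$,
\begin{equation}\label{eq:claim}
\norm{b(Z^t)}_n+\norm{Z^t-Y^t}_n\lesssim\norm{b(X^t)}_n+\norm{b(S^t)}_n+\xi_t+\min(\tau,E_t)+\mathbf 1_{\mathcal B_t}.
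\end{equation}
On $\mathcal B_t$, the left side is at most $4$. Outside $\mathcal B_t$ there are two cases.
\begin{itemize}
\item No matching has occurred by time $t$. Then $Z^t=Y^t=\hat f^t(X^0)$, so $\norm{b(Z^t)}_n\le\norm{b(S^t)}_n+KE_t$. Combining this with the first bound in \eqref{eq:step} gives \eqref{eq:claim}.
\item The first matching occurs at a time $l\le t$. Since $l<H$, we have $\tau<W(\hat f^l(X^0),X^l)\le E_t+\tau/2$. So $\tau\le2\min(\tau,E_t)$, and \eqref{eq:step} gives \eqref{eq:claim}.
\end{itemize}
At $t=H$, \eqref{eq:step} gives $\norm{Z^H-Y^H}_n\lesssim\tau+\xi_H+\mathbf 1_{\mathcal B_H}$.

\emph{Summation.} The quantities $\norm{b(X^t)}_n$ and $\norm{b(S^t)}_n$ for $t<H$, and $\xi_t$ for $t\le H$, have $L^2$ norm at most $\eps$. By \eqref{eq:compound}, $\norm{E_t}_2\le\sum_{l\le t}e_l\lesssim\eps\Lambda^t$. Since $Z^H$ is a reordering of $X^H$, the last term of \eqref{eq:tel} contributes at most $\gamma^H\delta$. As $V$ is 1-Lipschitz and $\tau\asymp w$, we obtain
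\[
\RMSE_\nu(\tilde V_H^\tau)\lesssim\eps+\sum_{t\ge1}\gamma^t\min(w,\eps\Lambda^t)+\gamma^H(\delta+w)+\sqrt p\sum_{t\ge1}\gamma^t\sqrt t .
\]
The last sum is a constant. Splitting the first sum at $k_0$ bounds it by a constant times $\eps(\gamma\Lambda)^{k_0}+\gamma^{k_0}w$, and \eqref{eq:balance} completes the proof.
\end{proof}

\end{document}
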